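# The robust capacity of symmetry in Hopfield networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hopfield network can hold far more memories than it has synapses when the memories are symmetric copies of one another. In this way the clique networks of Hillar and Tran store one orbit of $2^{\Theta(\sqrt n)}$ error-correcting patterns on $n$ neurons. Here, we find a limit on this mechanism. Suppose that a network with arbitrary weights corrects any $r$ bit flips around every pattern in an orbit of a permutation group. We prove that the orbit has at most $2^{(1/8+o(1))n}$ elements if $r/\log n\to\infty$, or if $r\to\infty$ and the group is solvable. For solvable groups the constant is exact: for each fixed $r$, we construct networks that attain it under almost every update order. At a smaller positive rate, a single orbit can also tolerate linearly many flips and any prescribed level of random noise below $1/2$. The upper bound comes from new theorems on permutation groups. A group whose nonidentity elements all move $\omega(\log n)$ of $n$ points has order at most $3^{n/3+o(n)}$, which is sharp. If it is the automorphism group of a graph, its order is at most $2^{n/8+o(n)}$.

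**Introduction**. The Hopfield model [1] stores binary patterns as attractors of $n$ symmetrically coupled threshold neurons. Only $O(n)$ random patterns fit in such a network [2, 3], so much larger memories must have structure. Hillar and Tran [4] supplied this structure through symmetry. Their neurons are the edges of a complete graph, and their memories are the cliques on half of its vertices. These $2^{\Theta(\sqrt n)}$ patterns form one orbit of a permutation group, and each attracts all states within distance of order $\sqrt n$.

The construction was later extended to hypergraphs [5]. Symmetry also explains why such memories can be learned: a maximum-margin network fitted to a random sample of a storable orbit stores all of it, with a sample bound that does not depend on the size of the orbit [6]. Other designs reach $2^{\Theta(n/\log n)}$ robust memories [7] and, using expander codes, $2^{\Omega(n)}$ memories that tolerate a small fraction of errors [8].

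This leaves open how far symmetry can go. Unrestricted codes that correct $o(n)$ errors carry almost one bit per coordinate. To our knowledge, nothing ruled out the same rate for an orbit stored in a Hopfield network. The closest general result is due to Kempe, Pyber and Shalev [9]: a permutation group whose nonidentity elements move at least $\log_2 n$ points has order at most $2^{10n}$. That number exceeds the number of network states.

In this letter, we show that the limit is one eighth of a bit per neuron for solvable groups as the number of corrected errors grows. The same upper bound holds for all groups once that number is large compared with $\log n$.

**Background**. Logarithms are to base 2. A Hopfield network has a symmetric weight matrix $\mathbf J$ with zero diagonal, a threshold vector $\theta$, and the energy
$$E(\mathbf x)=-\tfrac12\mathbf x^\top\mathbf J\mathbf x+\theta^\top\mathbf x,\qquad \mathbf x\in\{0,1\}^n .$$
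Updating neuron $e$ turns it on if its *field* $\sum_fJ_{ef}x_f-\theta_e$ is positive, and off otherwise. A *pass* updates every neuron once, in a fixed order. Updates never raise the energy, and repeated passes reach a fixed point.

Following [4], a state $\mathbf x$ is *$r$-stable*, for a given order, if the dynamics converges to $\mathbf x$ from every state within Hamming distance $r$. The *$p$-corruption* of $\mathbf x$ flips each bit independently with probability $p$.

A group $G\le S_n$ acts on states by permuting neurons, and an *orbit* is a set $X=G\mathbf x$. The *minimal degree* $d(G)$ is the least number of points moved by a nonidentity element. We write $\mu(G)$ for the largest $m\ge5$ such that the alternating group $A_m$ is a composition factor of $G$, and set $\mu(G)=2$ if there is none. Thus $\mu(G)\le n$ for $n\ge 2$, and $\mu(G)=2$ for solvable groups.

The *2-closure* of $G$ [10] consists of the permutations that agree, on each pair of points, with some element of $G$. A group equal to its 2-closure is *2-closed*. Automorphism groups of graphs, with or without colors and weights, are 2-closed.

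**Results**. Our first theorem assumes nothing about the weights, which need not share the symmetry of the patterns. The network may have other memories as well, and any auxiliary neurons count toward $n$.

**Theorem 1**. *For every $\epsilon>0$ there is a constant $C$ with the following property. Let $X$ be an orbit of $G\le S_n$, and suppose that some Hopfield network with some update order makes every state of $X$ $r$-stable. If $r\ge C\log\mu(G)$, then*
$$|X|\le2^{(1/8+\epsilon)n}.$$

Some condition relating $r$ to $\mu(G)$ is needed for symmetry to be a restriction at all. Take $m$ disjoint copies of any fixed network with $M$ $r$-stable memories. Permuting the copies produces an $r$-stable orbit of size $M^{m-o(m)}$, at no loss of rate.

The constant $1/8$ cannot be improved.

**Theorem 2**. *For every fixed $r$ there are Hopfield networks on $n\to\infty$ neurons, each invariant under an elementary abelian 2-group, with an orbit of $2^{(1/8-o(1))n}$ states that are $r$-stable for all but a vanishing fraction of update orders.*

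Let $M(n,r)$ be the largest size of an orbit of a solvable group that can be stored $r$-stably on $n$ neurons. Together, Theorems 1 and 2 give
$$\lim_{r\to\infty}\ \limsup_{n\to\infty}\ \frac{\log M(n,r)}{n}=\frac18 .$$

The memories in Theorem 2 are the even subgraphs of a cubic graph of large girth, written with four neurons per vertex as in the construction of Cai, Fürer and Immerman [11]. A further $o(n)$ neurons erase a ball around an error and refill it from its boundary. A similar grow-and-peel idea underlies the union-find decoder [12].

At a smaller rate, a single orbit can be much more robust. The next result adapts the expander networks of Chaudhuri and Fiete [8] and the codes of Tanner and of Sipser and Spielman [13].

**Theorem 3**. *For every $\alpha<1/2$ there are $c>0$ and Hopfield networks of bounded degree on $n\to\infty$ neurons, each invariant under an elementary abelian 2-group, with an orbit of at least $2^{cn}$ states that are $cn$-stable for every update order. For each $p\le\alpha$, each of these states is recovered from its $p$-corruption in $O(\log n)$ passes, with probability at least $1-2^{-cn}$ over the noise and a uniformly random order.*

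Theorem 1 rests on the following bounds for permutation groups.

**Theorem 4**. *For every $\epsilon>0$ there is a constant $C$ such that every $G\le S_n$ with $d(G)\ge C\log\mu(G)$ satisfies:*

*(a) $|G|\le3^{(1/3+\epsilon)n}$;*

*(b) $|G|\le2^{(1/8+\epsilon)n}$, if $G$ is 2-closed.*

Both constants are best possible under this hypothesis. For (a), let a ternary linear code of rate close to 1 and linear distance rotate $n/3$ disjoint triples. For (b), use the groups in Section 5 of the Supplementary Info.

**Corollary 1**. *With $C$ as in Theorem 4, an orbit $X\subseteq\{0,1\}^n$ of $G$ with minimum distance at least $C\log\mu(G)$ has at most $3^{(1/3+\epsilon)n}$ elements.*

The proof of Theorem 1 begins with the averaging argument of [4]. An energy averaged over a group is also invariant under its 2-closure, because a quadratic function sees only pairs. The constant then arises as $\frac14\cdot\frac12$. After discarding few bits, we split the neurons into bounded clusters that carry at most $1/4$ of a bit per neuron. Listing the clusters forward and then backward shows that the whole group carries at most half of their total.

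**Discussion**. When $\log n\ll r\ll n$, the best codes correcting $r$ errors carry one bit per coordinate. Orbits carry at most $\frac13\log3\approx0.528$ bits, and orbits stored in Hopfield networks at most $0.125$. In particular, a Hopfield network cannot attain Shannon's capacity [14] at any noise level $p\le0.29$ with a single orbit that is $r$-stable for such $r$. Any $r$-stable memory of rate above $1/8$ splits into exponentially many orbits under every permutation group that preserves it.

Theorem 4 also applies outside neural networks. A graph on $n$ vertices whose nonidentity automorphisms all move $\omega(\log n)$ vertices has at most $2^{n/8+o(n)}$ automorphisms.

Several questions remain. We do not know the exact Hopfield constant when $\log n\ll r\ll n$; it is positive by Theorem 3 and at most $1/8$ by Theorem 1. Theorem 1 concerns worst-case errors and does not cover networks that correct only random noise. Finally, the weights in Theorem 2 are designed by hand and have a quasipolynomial range. We make no claim that minimizing probability flow, the learning method of [4], finds them.

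# Supplementary Info

## 1. Nilpotent subgroups with small orbits

We first simplify the group at a cost of few bits. Three known facts are used.

- **(F1)** A primitive group of degree $m$ that does not contain $A_m$ has order less than $50m^{\sqrt m}$ [15]. This depends on the classification of finite simple groups.
- **(F2)** For $m\ge7$, a subgroup of $A_m^k$ that projects onto every factor is a direct product of diagonal copies of $A_m$ on disjoint sets of factors. Every automorphism of $A_m$ is a relabeling of the letters. See [9, Lemma 10].
- **(F3)** A commutator $[g,g']$ moves at most three times as many points as are moved by both $g$ and $g'$. This classical observation goes back to Bochert.

The treatment of alternating factors below develops an argument from [9].

**Lemma 1**. *For every $\epsilon>0$ there are $b$ and $C$ such that every $G\le S_n$ with $d(G)\ge C\log\mu(G)$ has a subgroup $K$ of index at most $2^{\epsilon n}$ whose orbits have at most $b$ points. If $G$ is 2-closed, so is $K$.*

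*Proof*: Take $b$ large. On each orbit $O$ of points, fix a maximal chain of invariant partitions from $\{O\}$ down to the singletons. Two consecutive partitions form a *layer*. A layer has $k=|O|/s$ *parents* of $s$ points each, and each parent splits into $m$ *children*. The stabilizer of a parent induces a primitive group $P$ on its children. The elements fixing all the parents induce the *layer group* $L\le P^k$ on the children.

Let $K$ be the subgroup fixing every child of every layer with $s>b$. Its orbits have at most $b$ points, and it is 2-closed if $G$ is. Impose these conditions one layer at a time, going down each chain. This gives a series of normal subgroups from $G$ to $K$ whose steps are $G$-invariant subgroups of distinct layer groups.

Call a layer with $s\ge\sqrt b$ *light* if $\log|P|\le s^{0.9}$, and *heavy* otherwise. Since $s$ at least doubles at each step up a chain, the sum of $\log|L|$ over light layers is at most $15b^{-0.05}n$.

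By (F1), a heavy layer has $P\supseteq A_m$ and $m\log m>s^{0.9}$. Hence $m\ge s^{2/3}$, and each child has at most $\sqrt m$ points. If $L\ne1$, then $L$ induces a nontrivial normal subgroup of $P$ at each parent. So the *core* $L\cap A_m^k$ projects onto every factor, and it has index at most $2^k$ in $L$. By (F2), the core is a product of $h$ diagonal copies of $A_m$. These are permuted transitively by $G$, so each occupies $k/h$ parents and the core is a nonabelian chief factor of $G$.

We identify chief factors that are $G$-isomorphic. Nonabelian factors at different places in a chief series have different centralizers. By the Jordan–Hölder theorem, such a factor $F$ therefore occurs in exactly one step of any series of normal subgroups from $G$ to $1$. If $F$ occurs in two normal subgroups $N_1,N_2$, it occurs in neither $G/N_1$ nor $N_1/(N_1\cap N_2)\cong N_1N_2/N_2$, so it occurs in $N_1\cap N_2$. A normal subgroup in which $F$ occurs induces all inner automorphisms of $F$.

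Call the core of a heavy layer with $s>b$ *exceptional* if it occurs in no light layer group. Charging the other cores to the light layers gives
$$\log[G:K]\le30b^{-0.05}n+\frac{2n}b+\sum_{F\text{ exceptional}}\log|F|.\tag{1}$$

Fix an exceptional $F\cong A_m^h$. Any layer in which $F$ occurs has at least $m\ge\sqrt b$ children per parent. It is therefore heavy, with core $F$. Let $W$ be the union of the orbits having such a layer. Let $N$ be the normal subgroup that fixes the parents of these layers and all points outside $W$. By the intersection property above, $F$ occurs in $N$.

Choose a prime $q$ with $\sqrt m<q\le m/2$. In one factor $A_m$ of $F$, take two $q$-cycles that share exactly one letter. Choose $g,g'\in N$ inducing the corresponding inner automorphisms of $F$. Passing to their $q$-parts, we may assume that their orders are powers of $q$.

A core has trivial centralizer in $S_m^k$. So in each layer where $F$ occurs, $g$ and $g'$ act as $q$-cycles on the children of $k/h$ parents, sharing one child per parent, and fix all other children. A fixed child has fewer than $q$ points and is thus fixed pointwise. Hence at most $|W|/(hm)$ points are moved by both elements. They do not commute, so (F3) gives $d(G)\le3|W|/(hm)$, and
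$$\log|F|\le hm\log m\le\frac{3|W|\log m}{d(G)}.$$

In any one chain, the highest layer with a core has $m\le\mu(G)$, and the values of $m$ below it have product at most $\sqrt{\mu(G)}$. The sum in (1) is therefore at most $\frac92n\log\mu(G)/d(G)$. Taking $b$ and $C$ large completes the proof. $\blacksquare$

Suppose now that $K$ has orbits $O_i$. For a set $S$ of indices, let $K_S$ be the pointwise stabilizer of the orbits in $S$. It is normal in $K$, and it is 2-closed if $K$ is. A superscript $i$ or $U$ denotes the group induced on $O_i$ or on the orbits in $U$. Commutators were used in a related way by Forney [16] to limit the distance of nonabelian group codes.

**Lemma 2**. *For all $\epsilon>0$ and $b$ there is $d$ with the following property. If $K\le S_n$ has orbits of size at most $b$ and $d(K)\ge d$, then some $K_T$ is nilpotent and has index at most $2^{\epsilon n}$.*

*Proof*: Put each index in $S$ independently with probability $t$. Fix $i$ and a non-nilpotent group $H$ on $O_i$, and let $S_1,\dots,S_c$ be all the sets for which $K_{S_j}^i=H$. If there are any, the iterated commutator $[K_{S_1},\dots,K_{S_c}]$ fixes the orbits in $\bigcup_jS_j$ pointwise. On $O_i$ it induces the $c$th term of the lower central series of $H$, which is nontrivial. So at least $d/b$ indices lie outside $\bigcup_jS_j$, and
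$$\mathbb P(K_S^i=H)\le(1-t)^{d/b}.$$

Let $T$ consist of $S$ and all $i$ for which $K_S^i$ is not nilpotent. Then $K_T$ is nilpotent, its index is at most $b!^{|T|}$, and $\mathbb E|T|\le\big(t+2^{b!}(1-t)^{d/b}\big)n$. Choose $t$ small and then $d$ large. $\blacksquare$

## 2. Groups of prime power order

Throughout this section, $q$ is a prime.

**Lemma 3**. *If two $q$-groups $A,B\le S_a$ centralize each other, then $|A||B|\le q^{2a/q}$.*

*Proof*: Treating each orbit of $AB$ separately, we may assume that $AB$ is transitive and $a>1$. Take a central element $z$ of order $q$ in $AB$. Its cycles are $a/q$ blocks. Let $\bar A,\bar B$ be the groups induced on the blocks, and let $V_A,V_B$ be the kernels.

An element of $V_B$ acts on each block as a power of $z$. Since it commutes with $A$, the exponent is constant on each orbit of $\bar A$. If $\bar A$ has $j$ orbits, then $|V_B|\le q^j$. Also $|\bar A|\le q^{a/q-j}$, because a $q$-group on $k$ points has order at most $q^{k-1}$. Thus $|\bar A||V_B|\le q^{a/q}$, and likewise $|\bar B||V_A|\le q^{a/q}$. $\blacksquare$

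Suppose a permutation group $N$ preserves each part of a partition $D_1,\dots,D_k$. Let $A_i$ be the group induced on $D_i$ by the pointwise stabilizer of the earlier parts, and define $B_i$ in the same way using the later parts. Each of $\prod_i|A_i|$ and $\prod_i|B_i|$ equals $|N|$, so
$$|N|^2=\prod_i|A_i||B_i|.\tag{2}$$

**Lemma 4**. *If such an $N$ is a $q$-group on $a$ points and $|N|>q^{a/q}$, then $[N,N]$ has a nonidentity element supported in a single part.*

*Proof*: By (2) and Lemma 3, some $A_i$ and $B_i$ contain elements that do not commute. Lift them to elements of $N$ that fix the earlier and the later parts pointwise, respectively. Their commutator is supported in $D_i$. $\blacksquare$

For a $q$-group $H$, put $\Phi_1(H)=H$ and $\Phi_{i+1}(H)=[\Phi_i(H),H]\,\Phi_i(H)^q$. This series commutes with surjective homomorphisms, and its last nontrivial term is central and elementary abelian. Let $I$ be the augmentation ideal of $\mathbb F_q[H]$, which is nilpotent. Induction on $i$ shows that $g-1\in I^i$ for $g\in\Phi_i(H)$.

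The next lemma is the source of the factor $1/4$.

**Lemma 5**. *Let $H$ be a transitive $q$-group on $a$ points, and let $\Phi_c(H)$ be the last nontrivial term of its series. Suppose that $\Phi_c(H)$ acts nontrivially on the parts of an invariant partition $\Pi$. Then the kernel $N$ of the action of $H$ on $\Pi$ satisfies $|N|\le q^{a/q^2}\le2^{a/4}$.*

*Proof*: Choose $z\in\Phi_c(H)$ acting nontrivially on $\Pi$. It is central of order $q$, so it permutes all the parts in cycles of length $q$. Let $\Delta_1,\dots,\Delta_k$ be the unions of the parts in each cycle. Let $V=\mathbb F_q^k$ be the permutation module of $H$ on these unions, and let $\ell$ be least with $I^\ell V=0$.

First we show that $c\le\ell$. Let $U$ be the module of functions $f:\Pi\to\mathbb F_q$ for which $f(zD)-f(D)$ does not depend on $D$. The $z$-invariant functions form a submodule isomorphic to $V$, and $H$ acts trivially on the quotient. Hence $I^{\ell+1}U=0$. The functions in $U$ separate the parts, so $\Phi_{\ell+1}(H)$ acts trivially on $\Pi$. This gives $c\le\ell$.

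Now suppose that $|N|>q^{a/q^2}$. Pick one part from each $\Delta_i$. Since $z$ is central, $N$ acts faithfully on the $a/q$ points of these parts. By Lemma 4, the elements of $[N,N]$ supported in some $\Delta_i$ form a nontrivial group. The stabilizer of $\Delta_i$ is a $q$-group normalizing this group, so it centralizes an element $u$ of order $q$ in it.

The element $u$ has $k$ conjugates, with disjoint supports. They generate a copy of the module $V$ inside $\Phi_2(H)$. Taking $\ell-1$ commutators with $H$ gives $0\ne I^{\ell-1}V\subseteq\Phi_{\ell+1}(H)$, which contradicts $c\le\ell$. $\blacksquare$

## 3. Proof of Theorem 4

**Proposition 1**. *For all $\epsilon>0$ and $b$ there is $d$ such that every 2-closed $q$-group $K\le S_n$ with orbits of size at most $b$ and $d(K)\ge d$ has $|K|\le2^{(1/8+\epsilon)n}$.*

*Proof*: We may delete the fixed points of $K$. For distinct orbits, draw an arrow $i\to j$ if $|K_{\{j\}}^i|\le2^{|O_i|/4}$.

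*Every nonempty set $U$ of orbits with fewer than $d$ points in total has an arrow leaving it.* For $i\in U$ and $j\notin U$, define an invariant partition $\Pi_{ij}$ of $O_i$ as follows. Points $u,u'$ lie in the same part if, for every $w\in O_j$, the pairs $(u,w)$ and $(u',w)$ lie in the same $K$-orbit. The group $K_{\{j\}}$ fixes every part of $\Pi_{ij}$.

Let $c$ be largest with $\Phi_c(K^U)\ne1$, and choose $g\in\Phi_c(K)$ acting nontrivially on $U$. Suppose that $g$ fixes every part of every $\Pi_{ij}$. Then the permutation equal to $g$ on $U$ and to the identity elsewhere agrees with an element of $K$ on every pair of points. It lies in $K$ by 2-closure, contradicting $d(K)\ge d$.

So $g$ acts nontrivially on some $\Pi_{ij}$. Since $\Phi_{c+1}(K^i)=1$, Lemma 5 applies to $K^i$ and gives the arrow $i\to j$.

*Forming clusters.* It follows that at least $d/b$ orbits can be reached along arrows from any given orbit. Select orbits independently with probability $t$, and add those from which no selected orbit can be reached. Shortest paths to this set form a spanning forest in which every non-root has an arrow to its parent.

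By deleting at most $n/k$ further vertices, we can cut the forest into components with fewer than $k$ vertices. To do so, repeatedly delete a lowest vertex whose subtree has at least $k$ vertices, and set that subtree aside. Let $T$ consist of the roots and the deleted vertices. For some outcome,
$$|T|\le\big(t+(1-t)^{d/b}+1/k\big)n.$$
Choose $t$ small, $k$ large, and then $d>kb$ large. Then $N=K_T$ has index at most $b!^{|T|}\le2^{\epsilon n}$.

Let $U$ be a component of the forest with $T$ removed, and let $n_U<d$ be its number of points. The top vertex of $U$ has an arrow into $T$. Fixing the orbits of $U$ one at a time, parents first, gives
$$|N^U|\le2^{n_U/4}.$$

*Halving.* Apply (2) to $N$, with these components as the parts. Suppose $h$ belongs to both of the groups $A,B$ attached to a component $U$. Then $h$ is induced by an element of $N$ that fixes all earlier components pointwise, and also by one that fixes all later components pointwise. Extended by the identity, $h$ therefore agrees with an element of $N$ on every pair of points. By 2-closure and $n_U<d$, it is trivial.

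Thus $A\cap B=1$ and $|A||B|\le|N^U|$. Equation (2) now gives $|N|^2\le2^{n/4}$. $\blacksquare$

*Proof of Theorem 4*: By Lemmas 1 and 2, applied with a smaller $\epsilon$, it suffices to treat a nilpotent group $K$ whose orbits have at most $b$ points and whose minimal degree $d$ is as large as we wish. In case (b), $K$ is 2-closed.

The group $K$ is the direct product of its Sylow subgroups $K(q)$, and each point stabilizer splits in the same way. So each orbit is a product $O=\prod_qO(q)$, where $K(q)$ acts only on the factor $O(q)$. Let $K(q)$ act on the disjoint union of the factors $O(q)$ that have more than one point, and let $n_q$ be the size of this union. A sum of integers greater than 1 is at most their product, so $\sum_qn_q\le n$.

This action is faithful, has orbits of size at most $b$, and has minimal degree at least $d/b$. If $d>b^2$, Lemma 4 gives $|K(q)|\le q^{n_q/q}\le3^{n_q/3}$. Multiplying over $q$ proves (a).

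If $K$ is 2-closed, so is this action of $K(q)$. Indeed, let an element of its 2-closure act on each $O$ through the factor $O(q)$. The resulting permutation lies in the 2-closure of $K$, hence in $K$. It is trivial on all other factors, so it lies in $K(q)$. Proposition 1 now proves (b). $\blacksquare$

## 4. Proofs of Corollary 1 and Theorem 1

*Proof of Corollary 1*: Call two neurons *twins* if they agree in every state of $X$. The group $G$ permutes the twin classes. For $g\in G$, let $g'$ map each class onto its image under $g$ by the order-preserving bijection. The elements $g'$ form a quotient $G'\le S_n$ of $G$ with the same orbit $X$, and $\mu(G')\le\mu(G)$.

A nonidentity element of $G'$ moves a twin class, so it changes some state of $X$. Hence $d(G')$ is at least the minimum distance of $X$. Apply Theorem 4(a) to $G'$. $\blacksquare$

*Proof of Theorem 1*: Raising every threshold by a small enough amount leaves the dynamics unchanged and makes every flip lower the energy strictly. Each state of $X$ is then the unique minimizer of $E$ in the ball of radius $r$ around it. In particular, $X$ has minimum distance greater than $r$.

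Apply Lemma 1 to the group $G'$ above. We obtain a group $K$ with orbits of size at most $b=b(\epsilon)$ such that $|X|\le2^{\epsilon n}|K\mathbf x|$, where $\mathbf x\in X$.

Within each $K$-orbit of neurons, merge those that agree in every state of $K\mathbf x$ into a single variable. There are at most $n$ variables, each representing at most $b$ neurons. The energy restricts to a polynomial of degree at most two in these variables. Every state of $K\mathbf x$ is its unique minimizer in a ball of radius $r'=\lfloor r/b\rfloor$.

Average this polynomial over $K$ to obtain $\bar E$. The state $\mathbf x$ is still the unique minimizer in its ball of radius $r'$. The coefficients of $\bar E$ are constant on $K$-orbits of variables and of pairs of variables. So $\bar E$ is invariant under the 2-closure $K^*$ of the action of $K$ on the variables. Every state of $K^*\mathbf x$ is therefore the unique minimizer in its own ball, and distinct states of $K^*\mathbf x$ are more than $r'$ apart.

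A nonidentity element of $K^*$ sends some variable to another one in the same $K$-orbit. These two variables differ in some state of $K\mathbf x$, so the element changes that state. Hence $d(K^*)>r'$. Since $\mu(K^*)\le b$, Theorem 4(b) applies when $C$ is large, and
$$|X|\le2^{\epsilon n}|K^*|\le2^{(1/8+2\epsilon)n}.$$
Replace $\epsilon$ by $\epsilon/2$. $\blacksquare$

## 5. Cycle networks

For infinitely many $v$ there is a connected cubic graph $\Gamma$ with $v$ vertices and girth $g\ge\frac12\log v$ [17]. Let $\mathcal C$ be the group of binary edge labelings with even sum at every vertex, so that $|\mathcal C|=2^{v/2+1}$.

**Data neurons**. Each vertex $u$ has four neurons $(u,a)$, one for each even labeling $a$ of its three edges. Neurons at the same vertex are coupled with weight $-5$. Neurons at adjacent vertices are coupled with weight $+1$ if they agree on the common edge, and $-1$ otherwise. Let $E_0$ be the resulting energy with all thresholds equal to 2.

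For $c\in\mathcal C$, the state $\mathbf x^c$ activates exactly the neurons $(u,c|_u)$. The group $\mathcal C$ acts by $(u,a)\mapsto(u,a+c|_u)$, and the states $\mathbf x^c$ form one orbit.

This action is the full group of weight-preserving permutations that keep each neuron at its vertex. Indeed, such a permutation preserves the three pairings of the neurons at a vertex, so it is a translation there, and adjacent translations must agree on their common edge. The group is therefore 2-closed. It acts on $4v$ points and has minimal degree $4g$, which shows that Theorem 4(b) is sharp.

**Control neurons**. Fix $r\ge1$, let $v$ be large, and put $w=\lfloor g/(4r+6)\rfloor$. Choose a maximal set of *centers* at mutual distances greater than $w$. A *region* is a center $j$ together with a radius $R\in\{w,2w,\dots,(2r+1)w\}$. Write $B_k$ for the ball of radius $k$ around $j$. The region has *disc* $B_R$ and *ring* $B_{R+w}\setminus B_R$. The ball $B_{R+w}$ induces a tree.

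Each region has an *eraser* neuron $h$ and *shrinker* neurons $s_0,\dots,s_{R-1}$. They are fixed by $\mathcal C$ and are off in every $\mathbf x^c$. There are at most $v2^{-\lfloor w/2\rfloor}$ centers, so $n=4v+o(v)$.

Put $z_u=1-\sum_ax_{u,a}$ and $z(U)=\sum_{u\in U}z_u$. For each region define
$$\Lambda=2z(B_R)-2|B_R|\,z(B_{R+w}\setminus B_R)-1,$$
$$\Lambda_k=(4v)^{R-k}\Big[2v\big(z(B_k)-|B_k|-z(B_{R+w}\setminus B_{k+1})\big)-z(B_{k+1}\setminus B_k)+v\Big].$$
The energy of the network is $E_0+\eta E_1$, where
$$E_1=\sum_uz_u-\sum_{\text{regions}}\Big(h\Lambda+\sum_ks_k\big(\Lambda_k+M(h-1)\big)\Big)+M'\sum_{\{h,h'\}}hh'.$$
The last sum runs over pairs of distinct erasers. Here $M$ exceeds all values of all $|\Lambda|$ and $|\Lambda_k|$, and $M'>M((2r+1)w+1)$. This energy is quadratic and $\mathcal C$-invariant.

The field of $(u,a)$ is an integer, coming from $E_0$, plus $\eta\varphi_u$, where $\varphi_u=\partial E_1/\partial z_u$. We choose $\eta>0$ so that $\eta|\varphi_u|<1$ in every state.

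**Update orders**. Put $T=69r+5$ and $\ell=\lfloor w/(8rT)\rfloor$. Call an order *slow* if no path of $\ell$ vertices in $\Gamma$ carries one neuron per vertex in increasing order. A random order fails to be slow with probability at most $v\,12^\ell/\ell!$. This tends to zero, because $\ell$ is at least a constant times $\log v$.

*Proof of Theorem 2*: Fix a slow order and start within distance $r$ of $\mathbf x^c$. Call a vertex *bad* if its four neurons do not all agree with $\mathbf x^c$, and *correct* otherwise.

*Step 1: early errors stay local.* A correct vertex with three correct neighbors stays correct, whatever the control neurons do. Let $S$ be the set of vertices that are bad at some time during the first $T$ passes. Tracing back the times at which vertices first become bad shows that $S$ lies in $r$ balls of radius $T\ell\le w/(8r)$.

Consequently, every component of $S$ has diameter less than $w/2$ in $\Gamma$ and contains no cycle. Also, each of the $r$ balls meets at most two of the $2r+1$ rings around a given center. So every center has a ring disjoint from $S$.

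*Step 2: the form of the dynamics.* After the first pass, inhibition leaves at most one active neuron at each vertex and at most one active eraser, and this persists. Call a vertex *filled* or *empty* accordingly, and let $Z$ be the set of empty vertices. Then:

- $\Lambda>0$ exactly when $Z$ meets the disc and misses the ring;
- $\Lambda_k>0$ exactly when $B_k\subseteq Z\cap B_{R+w}\subseteq B_{k+1}$.

From the second pass on, an updated data neuron can be on only if no neighboring vertex disagrees with it and at most one is empty. An updated shrinker can be on only if its eraser is on, and an active shrinker keeps that eraser on. So from the end of the second pass, adjacent filled vertices agree on their common edge, and all active control neurons belong to the region whose eraser is on. Call this the *active* region. Outside its disc, $\varphi_u>0$.

A filled vertex can now become empty in only two ways. Either it has at least two empty neighbors, which we call a *collapse*, or it lies in the active disc and has one empty neighbor.

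No update raises the integer $E_0$, and a collapse lowers it. A single flip changes $E_0$ by at most $6+2+15=23$, so initially $E_0-E_0(\mathbf x^c)\le23r$. After the second pass, this difference equals $|Z|$ minus the number of edges inside $Z$, which is nonnegative while $Z\subseteq S$. So passes $3,\dots,T$ contain at most $23r$ collapses. Some three consecutive passes $\tau,\tau+1,\tau+2$ among them contain none.

*Step 3: from pass $\tau$ on, vertices become empty only in the active disc.* Let $t$ be the first time this fails, or $t=\infty$ if it never does.

We claim that between the end of pass $\tau+1$ and time $t$, the active region has no empty vertex in its ring. At the last update of its eraser, either $\Lambda>0$ or a shrinker was on. In the second case, $\Lambda_k>0$ at the preceding update of that shrinker. Either way, the ring had no empty vertex at some moment in pass $\tau$ or later, and the eraser has been on ever since. This proves the claim. It follows that in this period an eraser turns off only when its disc has no empty vertex.

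Suppose $t<\infty$. Then at time $t$, after pass $\tau+2$, a vertex $y$ outside the active disc collapses. Let $u,u'$ be two empty neighbors of $y$. One pass earlier, the active neuron of $y$ was left on, so $u$ and $u'$ were not both empty. Say that $u$ was the last of them to become empty.

At that moment $u$ lay in the disc that was then active. The vertex $u'$ was empty and at distance two from $u$, so by the claim it lay in the same disc. Since $B_{R+w}$ is a tree, so did $y$. The vertex $u$ remains empty until time $t$, so this region is still active at $t$. This is a contradiction, and hence $t=\infty$.

*Step 4: after pass $\tau+2$, every bad vertex lies in $S$ or in the active disc.* Call a vertex *wrong* if it is bad and filled. Its labeling differs from $c$ on exactly two edges, and each of these leads to a wrong or empty vertex. As long as the assertion of this step holds, we have:

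($*$) If the ball $B_{R+w}$ of the active region has no empty vertex, except possibly its center, then the disc has no wrong vertex.

Indeed, from a wrong vertex we could repeatedly follow an incorrectly labeled edge away from the center. This gives a path of wrong vertices across the whole ring. That part of the path lies in $S$, contrary to Step 1.

The assertion holds at the end of pass $\tau+2$. A correct vertex can become bad only by becoming empty, so by Step 3 it does so in the active disc. When an eraser turns off, its disc and ring have no empty vertices, and ($*$) shows that the entire disc is correct. The assertion is therefore preserved.

*Step 5: the fixed point is $\mathbf x^c$.* Suppose first that some region is active at the fixed point.

If none of its shrinkers is on, then $\Lambda>0$ and $\varphi_u=-1$ throughout the disc. A filled vertex of the disc cannot have an empty neighbor, so the whole disc is empty. Then $\Lambda_{R-1}>0$ and $s_{R-1}$ would turn on.

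So let $k$ be least with $s_k$ on. Then $\Lambda_k>0$. For $u\in B_{k+1}\setminus B_k$,
$$\varphi_u\ge-1+(4v)^{R-k}-\sum_{k<k'<R}2v(4v)^{R-k'}>0 .$$
Such a vertex has one empty neighbor and two filled ones. If it were empty, its neuron agreeing with the two filled neighbors would turn on. Hence $Z\cap B_{R+w}=B_k$.

If $k\ge1$, then $s_{k-1}$ would turn on. If $k=0$, the three neighbors of the center are correct by ($*$), and the center would fill. So no region is active at the fixed point. All control neurons are off, and all bad vertices lie in $S$.

If some vertex were empty, take a center within distance $w$ of it and a ring around that center disjoint from $S$. The corresponding eraser would turn on. So $Z=\varnothing$. Any wrong vertices would now form a cycle in $S$, which is impossible. The fixed point is $\mathbf x^c$, and the orbit has $2^{v/2+1}=2^{(1/8-o(1))n}$ elements. $\blacksquare$

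## 6. Expander networks

Fix a large $\Delta$ for which there are arbitrarily large $\Delta$-regular graphs $\Gamma$ with second eigenvalue at most $\Delta/800$ [18]. If $\Gamma$ has $v$ vertices, the expander mixing bound shows that any set of at most $v/800$ vertices induces average degree at most $\Delta/400$.

By the Gilbert–Varshamov bound, there is a linear code $C_0\subseteq\mathbb F_2^\Delta$ of rate at least $2/3$ and distance at least $\Delta/20$. We may assume that no coordinate vanishes on $C_0$. Put $Q=|C_0|$. Order the edges at each vertex, and let $\mathcal C$ be the group of edge labelings that restrict to a word of $C_0$ at every vertex. Counting constraints gives $\dim\mathcal C\ge\Delta v/6$.

Each vertex $u$ has $L$ neurons of each *type* $(u,a)$, where $a\in C_0\cup\{*\}$. Let $y_{u,a}$ be the active fraction of a type. Neurons of type $*$ have thresholds so high that they always turn off. For $a\in C_0$, a neuron of type $(u,a)$ has field
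$$F_{u,a}=\sum_{e=uu'}\ \sum_{a'\in C_0:\,a'_e=a_e}y_{u',a'}\;-\;\Delta Q\sum_{a'\in C_0\setminus\{a\}}y_{u,a'}\;+\;Vy_{u,*}\;-\;\theta .$$
Here $\theta=39\Delta/40$ and $V=2\theta-\Delta Q/2+\Delta Q(Q-1)$, so the coefficients of the variables $y$ sum to $2\theta$. These weights are symmetric and invariant under translation by $\mathcal C$.

The state $\mathbf x^c$ activates exactly the types $(u,c|_u)$. In this state every $F_{u,a}$ has the correct sign and absolute value at least $\Delta/40$. The states $\mathbf x^c$ form one orbit of size $|\mathcal C|$ on $n=(Q+1)Lv$ neurons. As before, a vertex is *bad* if its neurons differ from $\mathbf x^c$.

**Lemma 6**. *Let $\gamma=1/(1600(\Delta+1))$. For every $L$ and every update order, any state with at most $\gamma v$ bad vertices converges to $\mathbf x^c$ in $O(\log v)$ passes.*

*Proof*: Define the *load* of $u$ as $\sum_{a\in C_0}y_{u,a}$. When $y_{u,*}=0$, an update leaves a neuron on only if the other types at $u$ have total activity below $1/2$. So initially correct vertices always have load at most 2. After two passes, all vertices have $y_{u,*}=0$ and load at most 2.

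Suppose that $y_{u,*}=0$ and that $u$ has at most $\Delta/100$ bad neighbors, each of load at most 2. Then the incorrect types at $u$ have field at most $(0.95+0.02-0.975)\Delta<0$. Once they are off, the correct type has field at least $(0.99-0.975)\Delta>0$. While these conditions hold, $u$ becomes correct within two passes and stays correct.

Let $\bar U$ be obtained from a vertex set $U$ by repeatedly adding any vertex with more than $\Delta/100$ neighbors in the current set. Each addition creates more than $\Delta/100$ edges. The bound on average degree thus gives $|\bar U|\le\frac87|U|$ whenever $|U|\le v/1600$.

First take $U$ to consist of the initially bad vertices and their neighbors. No vertex outside $\bar U$ ever becomes bad.

Next, at any time after the second pass, take $U$ to be the current set of bad vertices. Its closure lies in the previous one, so again $|\bar U|\le\frac87|U|$, and all later bad vertices lie in $\bar U$. At most a quarter of $\bar U$ has more than $\Delta/100$ neighbors in $\bar U$. Two more passes therefore leave at most $\frac27|U|$ bad vertices. $\blacksquare$

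*Proof of Theorem 3*: Lemma 6 gives a linear stability radius for each fixed $L$. It remains to choose $L$ so that the first pass from a $p$-corruption leaves at most $\gamma v$ bad vertices.

If every type has the same fraction $f$ of incorrect neurons, then each $F_{u,a}$ equals $1-2f$ times its value at $\mathbf x^c$, because the coefficients sum to $2\theta$. Let $\Sigma$ be the sum of the absolute values of these coefficients. Choose $\eta$ with $1/\eta$ an integer and $4\eta\Sigma<(1-2\alpha)\Delta/40$. An update at $u$ is then correct whenever all types at $u$ and its neighbors have error fractions within $4\eta$ of a common value $f\le\alpha$.

Generate the order by giving the neurons independent uniform times in $[0,1]$. Call a type *regular* if, for all $t\in[0,1]$, both of the following hold:

- the fraction of its neurons with time at most $t$ is within $\eta$ of $t$;
- the fraction that are corrupted and have time at least $t$ is within $\eta$ of $p(1-t)$.

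By the Dvoretzky–Kiefer–Wolfowitz inequality [19], the empirical distribution function of $L$ independent samples deviates by more than $\eta$ with probability at most $2e^{-2L\eta^2}$. So types are irregular independently, each with probability at most $4e^{-2L\eta^2}$.

We claim that if all types within distance $k$ of $u$ are regular, then every update at $u$ up to time $k\eta$ is correct. The case $k=0$ is vacuous. For $k\ge1$, consider a time $t\in((k-1)\eta,k\eta]$. By induction, all updates at $u$ and its neighbors were correct up to time $(k-1)\eta$. Since then, at most a fraction $3\eta$ of each of their types has been updated. Their error fractions are therefore within $4\eta$ of $p(1-t)$, which proves the claim.

After one pass, every bad vertex thus lies within distance $1/\eta$ of an irregular type. Neither $\eta$ nor $\gamma$ depends on $L$. For a large enough constant $L$, Hoeffding's inequality shows that there are at most $\gamma v$ such vertices with probability $1-e^{-\Omega(v)}$. Lemma 6 completes the recovery. $\blacksquare$
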